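# Approximation Bounds for Norm Minimization with Well-Conditioned Concave Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Luo, Sidiropoulos, Tseng and Zhang showed that the semidefinite programming (SDP) relaxation of norm minimization under $m$ concave homogeneous quadratic constraints has worst-case ratio $\Theta(m^2)$ over the reals and $\Theta(m)$ over the complex numbers. Their tight examples have rank-one constraints. We study how far these bounds improve when the $k$ largest eigenvalues of each constraint matrix are within a constant factor of one another, as for receivers with $k$ antennas and well-conditioned channels. For $k\ge\ln m$, the worst-case ratio is $\Theta(m^{2/3})$ in the real case and $\Theta(m^{1/2})$ in the complex case. If different constraint matrices also have comparable norms, these exponents are already attained, up to a factor $m^{o(1)}$, at $k=90$ and $k=60$, respectively. The upper bounds come from randomized polynomial-time procedures that repair a Gaussian sample. For every fixed $k$, approximating the problem with any smaller exponent is NP-hard.

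## 1 Introduction

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $H_1,\dots,H_m\in\mathbb F^{n\times n}$ be nonzero positive semidefinite matrices. We study the quadratic program

$$
v_{\rm qp}:=\min\{\|z\|^2:\ z^HH_iz\ge1,\ i=1,\dots,m,\ z\in\mathbb F^n\}\tag{1}
$$

and its SDP relaxation

$$
v_{\rm sdp}:=\min\{\operatorname{Tr}Z:\ \operatorname{Tr}(H_iZ)\ge1,\ i=1,\dots,m,\ Z\succeq0\}.\tag{2}
$$

Luo, Sidiropoulos, Tseng and Zhang [11] proved that $v_{\rm qp}/v_{\rm sdp}$ is $O(m^2)$ for $\mathbb F=\mathbb R$ and $O(m)$ for $\mathbb F=\mathbb C$, and that both orders are attained.

Problem (1) asks for the least transmit power with which one beam can serve $m$ receivers. In the original model [12], each receiver has one antenna and each $H_i$ has rank one. The analysis in [11] allows several antennas per receiver and shows that the same bounds hold. It does not say whether the extra antennas improve the bounds. Rank alone cannot help, since a small multiple of the identity can be added to any $H_i$. We therefore consider the condition numbers

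$$
\chi_k:=\max_i\frac{\lambda_1(H_i)}{\lambda_k(H_i)},\qquad
\bar\chi_k:=\frac{\max_i\lambda_1(H_i)}{\min_i\lambda_k(H_i)},
$$

where $\lambda_1\ge\lambda_2\ge\cdots$ denote eigenvalues. A bound on $\chi_k$ says that every receiver has $k$ spatial modes of comparable strength, while the gains of different receivers are arbitrary. A bound on $\bar\chi_k$ also makes these gains comparable. The remaining eigenvalues are unrestricted.

To treat both fields together, put

$$
d:=\dim_{\mathbb R}\mathbb F,\qquad \alpha:=\frac2{d+2}.
$$

Thus $\alpha=2/3$ in the real case and $\alpha=1/2$ in the complex case. We prove the following bounds on the worst-case value of $v_{\rm qp}/v_{\rm sdp}$, where $\tilde O$ hides powers of $\ln m$.

| Assumption | Real case | Complex case | Result |
|---|---|---|---|
| $\chi_k=O(1)$, $k\ge\ln m$ | $O(m^{2/3})$ | $O(m^{1/2})$ | Theorem 2(a) |
| $\bar\chi_k=O(1)$, any $k$ | $\tilde O(m^{2/3+4/(3k)})$ | $\tilde O(m^{1/2+1/(2k)})$ | Theorem 2(b) |
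| $\bar\chi_k=O(1)$, $k\ge90$ (real) or $k\ge60$ (complex) | $m^{2/3+o(1)}$ | $m^{1/2+o(1)}$ | Theorem 3 |
| $\bar\chi_k=1$, any $k\ge2$ | $\Omega(m^{2/3})$ | $\Omega(m^{1/2})$ | Example 1 |

The second row gives the exponents of [11] at $k=1$ and smaller ones for every $k\ge2$. The last two rows show that the exponent stops decreasing after finitely many antennas. We also prove that approximation within $m^{\alpha-\epsilon}$ is NP-hard for every fixed $k$, even when $\bar\chi_k=1$ (Theorem 1). In the setting of the third row, $\alpha$ is therefore both the exponent of the relaxation gap and, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best exponent achievable in randomized polynomial time.

To our knowledge, the bounds of [11] were the best orders available for these classes. The closest improvements concern the special matrices $H_i\otimes I_k$, which arise when a solution of rank $k$ is allowed. For those, So, Ye and Zhang [13] obtain $O(m^{2/k})$ in the real case with $k$ fixed, and Wu, Ma and So [15] obtain $O(\sqrt m)$ in the complex case with $k=2$. These results might suggest that the exponent tends to zero as $k$ grows, but Example 1 rules this out for general well-conditioned constraints. For real rank-one constraints, Karnin et al. [9] proved hardness of approximation within a small constant.

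Geometrically, (1) asks for a short vector outside $m$ cylinders. This connects it with the plank theorems of Bang [3] and Ball [2] and their extensions [7]. Kadets [8] showed that the exponent in Ball's theorem does not keep improving with the dimension of the base of the cylinders, and our lower bound is of a similar nature.

Our proofs use several known techniques: rounding followed by alteration [14], Gaussian steps in adaptively chosen subspaces [10], and the two-pass approach to the local lemma of Beck [4] and Alon [1]. The main difficulty with the last of these is that every constraint may interact with every other one.

## 2 NP-hardness of approximation

For an integer $K\ge1$, let

$$
G_K:=\{a\in\mathbb F:\ |a|\le1,\ K\operatorname{Re}a\in\mathbb Z,\ K\operatorname{Im}a\in\mathbb Z\}.
$$

Then $|G_K|\le 9K^d$. Rounding toward zero shows that every $y\in\mathbb F$ with $|y|\le1$ is within $2/K$ of $G_K$.

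**Theorem 1** *Fix $k\ge1$ and $0<\epsilon<\alpha$. It is NP-hard to approximate $v_{\rm qp}$ within a factor $m^{\alpha-\epsilon}$, even for instances with $\bar\chi_k=1$.*

**Proof.** We reduce from positive one-in-three satisfiability [6, problem LO4]. The input consists of $N$ Boolean variables and a nonempty list of triples of distinct variables. The question is whether some assignment makes exactly one variable true in each triple. Let $\nu$ be the number of variables plus the number of triples, and let $K\ge20$.

Introduce $x=(x_0,\dots,x_N)\in\mathbb F^{N+1}$. Associate with variable $j$ the form $L(x)=x_j$ and the allowed set $\{0,1\}$. Associate with each triple the sum $L(x)$ of its three coordinates and the allowed set $\{1\}$. For each of these $\nu$ forms, and each $(a,b)\in(G_K\times\{1\})\cup(\{1\}\times G_K)$, *retain* the form

$$
f(x)=\tfrac12\big(bL(x)-ax_0\big)
$$

if $|bc-a|\ge1/10$ for every allowed value $c$ of $L$. For each retained $f$, create $K^2$ constraints

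$$
|f(x)|^2+\|y_i\|^2\ge1,
$$

each with its own block of variables $y_i\in\mathbb F^k$. The objective is $\|x\|^2+\sum_i\|y_i\|^2$. The coefficient vector of $f$ has norm at most one, so $\bar\chi_k=1$. The number of constraints is $m\le18\nu K^{d+2}$.

Suppose there is a satisfying assignment $s\in\{0,1\}^N$. Then $x=20(1,s)$ with all $y_i=0$ is feasible, so $v_{\rm qp}\le400\nu$.

Now suppose there is none. We claim that for every $x$ some retained $f$ satisfies

$$
|f(x)|\le2\|x\|/K.\tag{3}
$$

If $x_0=0$, take $(a,b)=(1,0)$. Otherwise, some ratio $y=L(x)/x_0$ is at distance at least $1/4$ from its allowed set, since if not, rounding the ratios $x_j/x_0$ would give a satisfying assignment. There are two cases.

- If $|y|\le1$, take $b=1$ and $a\in G_K$ within $2/K$ of $y$. The form is retained because $1/4-2/K\ge1/10$.
- If $|y|>1$, take $a=1$ and $b\in G_K$ within $2/K$ of $1/y$. Then $|b\cdot0-a|=1$ and $|b-a|\ge|y-1|/|y|-2/K\ge1/5-2/K\ge1/10$, so the form is retained.

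In both cases $|f(x)|\le\max\{|x_0|,|L(x)|\}/K$, which proves (3).

By (3), a feasible point either has $\|x\|\ge K/4$ or has $K^2$ blocks with $\|y_i\|^2\ge3/4$. Hence $v_{\rm qp}\ge K^2/16$.

The two cases differ by a factor of at least $K^2/(6400\nu)$, whereas $m^{\alpha-\epsilon}\le18\nu K^{2-3\epsilon}$. For $K=\lceil(115200\,\nu^2)^{1/\epsilon}\rceil$ the former quantity is larger, and the instance has polynomial size. ■

## 3 Performance analysis of SDP relaxation

Let $Z^*$ be an optimal solution of (2). The letter $C$ denotes absolute constants. Running times count arithmetic operations, eigendecompositions and Gaussian samples, given $Z^*$.

### 3.1 Normalization and Gaussian estimates

For a bound involving $\chi=\chi_k$, put $r_i^{-2}=\lambda_1(H_i)$. For a bound involving $\chi=\bar\chi_k$, put $r_i^{-2}=\max_j\lambda_1(H_j)$. After multiplying all the $H_i$ by a common constant, we may assume $\max_ir_i=1$.

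Raise the $k$ largest eigenvalues of $H_i$ to $r_i^{-2}$. The new matrix lies between $H_i$ and $\chi H_i$. Thus $Z^*$ remains feasible, and a feasible vector of the new instance, multiplied by $\sqrt\chi$, is feasible for the old one. At the cost of a factor $\chi$ in the objective, we may therefore assume

$$
P_i\preceq r_i^2H_i\preceq I,\qquad r_i\le1,\qquad \operatorname{Tr}(H_iZ^*)\ge1,\qquad\operatorname{Tr}Z^*\ge1,\tag{4}
$$

where $P_i$ is an orthogonal projection of rank $k$. The last inequality follows from a constraint with $r_i=1$. When $\chi=\bar\chi_k$, all the $r_i$ equal one. We will compare feasible vectors with $\operatorname{Tr}Z^*$.

Write $D_i(x):=\|H_i^{1/2}x\|$ and $u_i(x):=H_ix/D_i(x)$, with $u_i(x):=0$ if $D_i(x)=0$. By the Cauchy–Schwarz inequality,

$$
D_i(x+w)\ge D_i(x)-|u_i(x)^Hw|,\qquad\|u_i(x)\|\le1/r_i.\tag{5}
$$

Let $N(0,\Sigma)$ be the centered Gaussian distribution on $\mathbb F^n$ with covariance $\Sigma$, circularly symmetric in the complex case.

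**Lemma 1** *Let $w\sim N(0,\Sigma)$. For any matrix $A$, vectors $u,x$, and $\tau>0$, the following hold.*

(a) $\operatorname{Prob}(|u^Hw|>\tau)\le2\exp\big(-\tau^2/(2u^H\Sigma u)\big)$.

(b) *If $A\Sigma A^H$ has $p$ eigenvalues that are at least $\sigma^2$, then* $\operatorname{Prob}(\|A(x+w)\|\le\tau)\le\big(e\tau^2/(p\sigma^2)\big)^{dp/2}$.

(c) $\operatorname{Prob}(\|A(x+w)\|\le\tau)\le(2\tau/\|Ax\|)^d$.

(d) *If $\operatorname{Tr}(A\Sigma A^H)\ge R^2$, then* $\operatorname{Prob}(\|Aw\|\le\tau)\le(2\tau/R)^d$.

**Proof.** Part (a) is the usual Gaussian tail bound.

For (b), project onto $p$ corresponding eigenvectors. The projected density is at most $(d/(2\pi\sigma^2))^{dp/2}$, and a ball of radius $\tau$ in $\mathbb R^{dp}$ has volume at most $(2\pi e\tau^2/(dp))^{dp/2}$.

For (c), we may assume $\tau<\|Ax\|/2$. The component of $Aw$ along $Ax$ is a centered scalar Gaussian, and it must lie within $\tau$ of $-\|Ax\|$. This is impossible if its variance is zero. Otherwise its density at $y$ is at most $(\sqrt{2\pi e}\,|y|)^{-1}$ in the real case and $(\pi e|y|^2)^{-1}$ in the complex case. Integrating, with $|y|\ge\|Ax\|/2$, gives the claim.

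For (d), let $\omega_j$ be the eigenvalues of $A\Sigma A^H$. Markov's inequality applied to $\exp(-d\|Aw\|^2/(2\tau^2))$ bounds the probability by

$$
e^{d/2}\prod_j(1+\omega_j/\tau^2)^{-d/2}\le(e\tau^2/R^2)^{d/2}.\qquad■
$$

### 3.2 One repair step

The procedure of [11] scales a Gaussian sample until its worst constraint is satisfied. We instead use a smaller scale and repair the constraints that are nearly violated. The parameters $R,b,\sigma$ are chosen below.

1. Generate $\xi\sim N(0,R^2Z^*)$, and let $S=\{i:D_i(\xi)\le b/r_i\}$.
2. Relabel $S$ as $1,\dots,|S|$ in order of nonincreasing $r_i$. Let $\Pi_i$ be the orthogonal projection onto the sum of the ranges of $P_1,\dots,P_i$, with $\Pi_0=0$. Set $\Sigma=\sigma^2\sum_{i\in S}r_i^2(\Pi_i-\Pi_{i-1})$.
3. Generate $w\sim N(0,\Sigma)$, and return $z=\xi+w$.

The differences $\Pi_i-\Pi_{i-1}$ are mutually orthogonal projections of rank at most $k$. Hence

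$$
\sigma^2r_i^2P_i\preceq\Sigma\ \ (i\in S),\qquad\Sigma\preceq\sigma^2I,\qquad\operatorname{Tr}\Sigma\le k\sigma^2\sum_{i\in S}r_i^2.\tag{6}
$$

**Theorem 2** *Suppose $\lambda_k(H_i)>0$ for all $i$, and put $W:=m^\alpha\big(1+(\ln m)/k\big)^{1-\alpha}$. Then*

(a) $v_{\rm qp}\le C\chi_k\,m^{2/(dk)}\,W\,v_{\rm sdp}$. *In particular, $v_{\rm qp}\le C\chi_k\,m^\alpha v_{\rm sdp}$ if $k\ge\ln m$.*

(b) $v_{\rm qp}\le C\bar\chi_k\,W^{1+2/(dk)}\,v_{\rm sdp}$.

*In each case the procedure gives, with probability at least $1/2$, a feasible vector meeting the bound.*

**Proof.** Assume (4). Let $M=m$ in case (a) and $M=W$ in case (b). Choose

$$
\Gamma=e(10M)^{2/(dk)},\qquad\sigma^2=\Gamma/k,\qquad b=1+\sigma\sqrt{2\ln(20m)},\qquad R=2b(10m/W)^{1/d}.
$$

By Lemma 1(d), and because $r_i\le1$ and $d\le2$,

$$
E\sum_{i\in S}r_i^2\le\sum_{i=1}^mr_i^2\Big(\frac{2b}{r_iR}\Big)^d\le\frac W{10}.
$$

So, with probability at least $0.8$, we have $\sum_{i\in S}r_i^2\le W$ and $\|\xi\|^2\le10R^2\operatorname{Tr}Z^*$. Fix such a $\xi$. In both cases $|S|\le M$.

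If $i\in S$, then (4), (6) and Lemma 1(b) give

$$
\operatorname{Prob}(D_i(z)<1)\le\operatorname{Prob}(\|P_iz\|<r_i)\le(e/\Gamma)^{dk/2}=\frac1{10M}.
$$

If $i\notin S$, then by (5) a violation requires $|u_i(\xi)^Hw|>(b-1)/r_i$. By Lemma 1(a), this has probability at most $1/(10m)$. Finally, $\|w\|^2\le10\Gamma W$ with probability at least $0.9$.

Altogether, with probability at least $1/2$, the vector $z$ is feasible and

$$
\|z\|^2\le20R^2\operatorname{Tr}Z^*+20\Gamma W.
$$

We have $b^2\le C\Gamma(1+(\ln m)/k)$ and $(1+(\ln m)/k)(m/W)^{2/d}=W$. Therefore $R^2\le C\Gamma W$. Since $\operatorname{Tr}Z^*\ge1$ and $\Gamma\le CM^{2/(dk)}$, both bounds follow. ■

The next example shows that the order $m^\alpha$ cannot be improved, however large $k$ is.

**Example 1:** Let $k\ge2$ and $K\ge1$. Form the list of unit vectors

$$
h=\frac{(1,a)^T}{\sqrt{1+|a|^2}}\quad\text{and}\quad h=\frac{(a,1)^T}{\sqrt{1+|a|^2}},\qquad a\in G_K.
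$$

For every $x\in\mathbb F^2$, some $h$ in the list satisfies $|h^Hx|\le2\|x\|/K$. Indeed, if $x\ne0$ and $|x_1|\le|x_2|$, choose $\bar a$ within $2/K$ of $-x_1/x_2$. The other case is symmetric.

For each $h$, create $K^2$ constraints

$$
|h^Hx|^2+\|y_i\|^2\ge1,
$$

each with its own block $y_i\in\mathbb F^{k-1}$. Every constraint matrix is a projection of rank $k$, so $\bar\chi_k=1$. There are at most $18K^{d+2}$ constraints.

The matrix $I_2\oplus0$ is feasible for (2), so $v_{\rm sdp}\le2$. A feasible vector of (1) either has $\|x\|\ge K/4$ or has $K^2$ blocks with $\|y_i\|^2\ge3/4$, so $v_{\rm qp}\ge K^2/16$. For any $m\ge18$, take $K=\lfloor(m/18)^{1/(d+2)}\rfloor$ and repeat constraints to reach exactly $m$. This gives

$$
v_{\rm qp}\ge\frac{m^\alpha}{1000}\,v_{\rm sdp}.
$$

A variant shows that rescaling a sample cannot replace the repair step. Use only one constraint for each $h$, so that $m=\Theta(K^d)$. The average of the constraint matrices is then $\frac12I_2\oplus\frac1mI$. It follows that $v_{\rm sdp}=2$ and that every optimal $Z^*$ is supported on the $x$ coordinates. Every feasible vector in the range of $Z^*$ has squared norm at least $K^2/4$. Thus the procedure of [11] still has ratio $\Omega(m^2)$ in the real case and $\Omega(m)$ in the complex case on these instances.

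## 4 A fixed number of antennas

The excess exponent in Theorem 2 comes from a union bound over the repaired constraints. We remove it in two steps. First we repair a family of constraints with a loss governed by the norm of the sum of their projections, with only logarithmic dependence on their number. Then we apply this repair at a decreasing sequence of scales.

Throughout this section,

$$
t:=\lceil3\log_2m\rceil .
$$

### 4.1 Repairing constraints with bounded overlap

**Lemma 2** *Fix an integer $p$ with $\kappa:=dp\ge16$, and let $m$ be sufficiently large. Let $B_i$, $i\in U$, be at most $m$ orthogonal projections of rank $p$ such that $\sum_iB_i\preceq\mu I$, where $\mu\ge1$. Let $V$ be a set of at most $m$ vectors of norm at most one. Put*

$$
\theta:=\frac{4+2/\kappa}{\kappa},\qquad\Lambda:=t^4\mu^\theta.
$$

*Then one can find, in expected polynomial time, a vector $w$ in the sum of the ranges of the $B_i$ such that*

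$$
\|B_iw\|\ge1\ \ (i\in U),\qquad|u^Hw|\le\Lambda\ \ (u\in V),\qquad\|w\|^2\le\Lambda^2|U|.\tag{7}
$$

**Proof.** If $U$ is empty, take $w=0$. Otherwise, add to $V$ an orthonormal basis of the range of each $B_i$, so that $|V|\le(p+1)m$. Define

$$
\Delta_0=4t^2p\mu,\qquad\delta=\tfrac15(4t\Delta_0)^{-1/\kappa},\qquad\eta=\frac{\delta^2}{t^3\Delta_0},
$$

$$
\Delta=\frac{p\mu}{\eta},\qquad q=\frac1{8\Delta_0\Delta},\qquad\gamma=\tfrac13q^{1/\kappa}.
$$

Let $a_{ij}=\operatorname{Tr}(B_iB_j)$, so that $\sum_ia_{ij}\le p\mu$. Call $i$ and $j$ *linked* if $a_{ij}\ge\eta$, and *strongly linked* if $a_{ij}\ge1/(4t^2)$. Strongly linked indices are linked, and each index is strongly linked to itself. An index is linked to at most $\Delta$ indices and strongly linked to at most $\Delta_0$. A tuple of indices is *separated* if no two of its entries are strongly linked.

*First pass.* Let $g$ be a standard Gaussian vector in the sum of the ranges of the $B_i$, and put

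$$
U'=\{i\in U:\|B_ig\|\le\gamma\}.
$$

Consider a separated $t$-tuple, and express each of its vectors $B_ig$ in an orthonormal basis of the range of $B_i$. Their joint covariance has identity diagonal blocks and off-diagonal blocks of norm at most $1/(2t)$. It is therefore at least $I/2$. Bounding the joint density as in Lemma 1(b), we obtain

$$
\operatorname{Prob}(\text{all }t\text{ entries lie in }U')\le(2e\gamma^2/p)^{\kappa t/2}\le q^t.\tag{8}
$$

This has three consequences.

(i) *With probability at least $1-m2^{-t}$, every component of the graph of linked pairs on $U'$ has at most $t\Delta_0$ vertices.*

Suppose a component is larger, and choose any vertex in it. After fewer than $t$ vertices have been chosen, those strongly linked to a chosen vertex form a proper subset of the component. By connectivity, some vertex outside this subset is linked to a vertex inside it. Choose that vertex next. This produces a separated $t$-tuple arranged in a rooted tree, where each child is one of at most $\Delta_0\Delta$ indices determined by its parent. There are at most $4^t$ rooted plane trees on $t$ vertices, and hence at most $m(4\Delta_0\Delta)^t$ such labelled trees. The claim follows from (8).

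(ii) *For fixed weights $0\le c_i\le\eta$ with $\sum_{i\in U}c_i\le p\mu$, with probability at least $1-2^{-t}$,*

$$
\sum_{i\in U'}c_i\le2t\Delta_0\eta=2\delta^2/t^2.
$$

We use a weighted form of the counting argument of Erdős and Tetali [5]. Let $Y$ be the sum of $c_{i_1}\cdots c_{i_t}$ over the ordered separated $t$-tuples in $U'$. By (8), $EY\le(p\mu q)^t$. Each chosen index excludes weight at most $\Delta_0\eta$ from later choices. So, if the displayed inequality fails, then $Y\ge(t\Delta_0\eta)^t$. Markov's inequality bounds the probability of this by $(\Delta q/(t\Delta_0))^t\le2^{-t}$.

(iii) *A fixed set of at most $\Delta$ indices contains a separated $t$-tuple lying in $U'$ with probability at most $(\Delta q)^t\le2^{-t}$.* This is immediate from (8).

For each $j\in U$, apply (ii) to those weights $a_{ij}$ that are below $\eta$, replacing the others by zero. For each $u\in V$, do the same with the weights $\|B_iu\|^2$, and apply (iii) to the set $\{i:\|B_iu\|^2\ge\eta\}$. These $O(m)$ conclusions and (i) all hold with probability $1-o(1)$. Fix a $g$ for which they hold.

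For each component $\mathcal C$ of $U'$, define

$$
M_{\mathcal C}=\sum_{i\in\mathcal C}B_i,\qquad\Sigma_{\mathcal C}=I-(I+M_{\mathcal C})^{-1}.
$$

Then $\Sigma_{\mathcal C}\preceq I$ and $\Sigma_{\mathcal C}\preceq M_{\mathcal C}$. Since inversion reverses the semidefinite order, we also have $\Sigma_{\mathcal C}\succeq B_i/2$ for $i\in\mathcal C$.

Indices in different components are not linked. Hence, for $u\in V$, at most $t-1$ components contain an index with $\|B_iu\|^2\ge\eta$, by (iii). Each of these contributes at most one to $\sum_{\mathcal C}u^H\Sigma_{\mathcal C}u$, and the others together contribute at most one, by (ii). This gives the first inequality below, and (ii) gives the second:

$$
\sum_{\mathcal C}u^H\Sigma_{\mathcal C}u\le t\ \ (u\in V),\qquad
\sum_{\mathcal C\not\ni j}\operatorname{Tr}(B_j\Sigma_{\mathcal C})\le\frac{2\delta^2}{t^2}\ \ (j\in U').\tag{9}
$$

*Second pass.* Put $y=t^2g/\gamma$. Independently for each component, generate $h_{\mathcal C}\sim N(0,\Sigma_{\mathcal C})$ conditioned on

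$$
\|B_i(y+h_{\mathcal C})\|\ge2\delta\quad\text{and}\quad\|B_i(y-h_{\mathcal C})\|\ge2\delta\qquad\text{for all }i\in\mathcal C.\tag{10}
$$

By Lemma 1(b) and (i), an unconditioned sample violates (10) with probability at most $2t\Delta_0(5\delta)^\kappa=1/2$. Thus $h_{\mathcal C}$ can be generated by rejection sampling. Its distribution is symmetric and is at most twice the unconditioned one.

Let $X$ be the real or imaginary part of $u^Hh_{\mathcal C}$, and let $s^2=u^H\Sigma_{\mathcal C}u$. For real $\beta$,

$$
Ee^{\beta X}=1+E(\cosh\beta X-1)\le1+2(e^{\beta^2s^2/2}-1)\le e^{\beta^2s^2}.
$$

By independence and Chernoff's bound, for any fixed $u$ and any fixed collection of components,

$$
\Big|\sum_{\mathcal C}u^Hh_{\mathcal C}\Big|^2\le9t\sum_{\mathcal C}u^H\Sigma_{\mathcal C}u
$$

except with probability $4e^{-t}$. Let $h$ be the sum of all the $h_{\mathcal C}$. Using (9) and summing over the basis vectors of each range, we find that, with probability $1-o(1)$,

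$$
|u^Hh|\le3t\ \ (u\in V),\qquad\|B_j(h-h_{\mathcal C})\|^2\le\frac{18\delta^2}{t}\le\delta^2\ \ (j\in\mathcal C).\tag{11}
$$

Set $w=(y+h)/\delta$. For $j\in U'$, (10) and (11) give $\|B_jw\|\ge1$. For $j\notin U'$, we have $\|B_j(y+h)\|\ge t^2-3t\sqrt p\ge\delta$, which gives the same conclusion.

By Lemma 1(a), $|u^Hg|\le2\sqrt t$ for all $u\in V$ with probability $1-o(1)$. Also $E\|g\|^2\le p|U|$, and $E\|h\|^2\le2p|U|$ for each $g$ fixed as above. By Markov's inequality, with probability at least $1/2$ all the preceding events hold together with $\|g\|^2\le10p|U|$ and $\|h\|^2\le20p|U|$. For large $m$, this proves (7) with $t^3/(\gamma\delta)$ in place of $\Lambda$.

Finally, $\delta^{-1}=O((t^3\mu)^{1/\kappa})$ and $q^{-1}=O(t^7\mu^3\delta^{-2})$. Since $\kappa\ge16$,

$$
\frac1{\gamma\delta}=O\big(t^{(10+6/\kappa)/\kappa}\mu^\theta\big)\le t\mu^\theta
$$

for large $m$. The component sizes and the inequalities (9) and (7) can be checked, so we repeat the construction until it succeeds. ■

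### 4.2 Repair at several scales

Choose

$$
(k,p)=(90,77)\ \text{ if }\mathbb F=\mathbb R,\qquad(k,p)=(60,51)\ \text{ if }\mathbb F=\mathbb C.
$$

With $\theta$ as in Lemma 2, these values satisfy

$$
d(k-p)=5d+8,\qquad\frac{5(d+2)}2\,\theta\le\frac25-\frac1{200}.\tag{12}
$$

Assume (4) with all $r_i=1$, and let $m$ be large. Put

$$
R=m^{1/(d+2)},\qquad\sigma_j=m^{(2/5)^j},\qquad\rho_j=\sigma_j^{4/5},\qquad\mu_j=\sigma_j^{5(d+2)/2}.
$$

Let $J$ be the first index with $\sigma_J<t^{1400}$. Then $J=O(\ln\ln m)$ and $\sigma_J\ge t^{560}$.

Start from $x_0\sim N(0,R^2Z^*)$ and $Q_0=I$. At the beginning of round $j$, we have a vector $x_j$, an orthogonal projection $Q_j$, and the set $S_j=\{i:D_i(x_j)\le\sigma_j\}$. We maintain the property

$$
\sum_{i\in S_j}Q_jP_iQ_j\preceq\mu_jI,\quad\text{and }P_iQ_jP_i\text{ has at least }p+1\text{ eigenvalues}\ge\tfrac12\text{ for each }i\in S_j.\tag{13}
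$$

In words, each nearly violated constraint can be repaired within a subspace where the overlap is bounded. Property (13) holds for $j=0$ because $\mu_0\ge m$.

For $j<J$, round $j$ consists of the following steps.

1. Let $Q_{j+1}$ be the spectral projection of $\sum_{i\in S_j}P_i$ onto the eigenvalues at most $\mu_{j+1}=\sigma_j^{d+2}$. Call $i\in S_j$ *congested* if $P_iQ_{j+1}P_i$ has at most $p$ eigenvalues $\ge1/2$.
2. Generate $g_j\sim N\big(0,(\sigma_j/t)^2(I-Q_{j+1})\big)$ and set $y_j=x_j+g_j$. Let $U_j$ be the set of congested indices with $D_i(y_j)\le\rho_j$.
3. For each $i\in U_j$, choose a $p$-dimensional subspace $F_i$, orthogonal to $y_j$, within the span of the eigenvectors of $P_iQ_jP_i$ with eigenvalues $\ge1/2$. Let $B_i$ be the orthogonal projection onto $Q_jF_i$.
4. Apply Lemma 2 to these $B_i$, with $\mu=2\mu_j$ and $V=\{u_i(y_j):1\le i\le m\}$. Call the resulting vector $w_j$ and its bound $\Lambda_j$.
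5. Generate a scalar $\zeta_j\sim N(0,1)$ in $\mathbb F$, and set $x_{j+1}=y_j+\zeta_j\,\dfrac{\rho_j}{t\Lambda_j}\,w_j$.

In the last round, $j=J$, we omit step 1, take $g_J=0$, and call every index in $S_J$ congested. The output is $x_{J+1}$.

We declare *failure* if $|u_i(x_j)^Hg_j|>\sigma_j/2$ for some $i$, or if $|\zeta_j|\notin[1/t,t/2]$. The offending move is still made, and all later moves are zero. With this convention, every move is a centered Gaussian vector conditionally on everything computed before it. Each round fails with probability $O(1/t)$, so the total probability of failure is $o(1)$.

**Lemma 3** *Until failure occurs, the procedure is well defined and (13) holds at the start of each round. If no failure occurs, the output is feasible.*

**Proof.** Assume (13) in round $j$. It guarantees that the subspaces $F_i$ exist and lie in the range of $P_i$. Let $T_i$ be the orthogonal projection onto $F_i$. Since $T_iQ_jT_i\succeq T_i/2$, the matrix $Q_jT_iQ_j$ has rank $p$, and its nonzero eigenvalues are at least $1/2$. Therefore

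$$
B_i\preceq2Q_jT_iQ_j\preceq2Q_jP_iQ_j.
$$

Hence $\sum_{i\in U_j}B_i\preceq2\mu_jI$, and Lemma 2 applies. As $Q_jw_j=w_j$, we also get $\|T_iw_j\|^2\ge\|B_iw_j\|^2/2\ge1/2$.

Suppose the round does not fail. By (12), $\Lambda_j\le2t^4\sigma_j^{2/5-1/200}$. For $i\in U_j$ we have $T_iy_j=0$, and so

$$
D_i(x_{j+1})\ge\|T_ix_{j+1}\|\ge\frac{|\zeta_j|\rho_j}{\sqrt2\,t\Lambda_j}\ge\frac{\sigma_j^{2/5+1/200}}{3t^6}.\tag{14}
$$

For any $i$ with $D_i(y_j)>\rho_j$, (5) and (7) give

$$
D_i(x_{j+1})>\rho_j-|\zeta_j|\rho_j/t\ge\rho_j/2.\tag{15}
$$

Inequality (15) covers the congested indices outside $U_j$. It also covers every $i\notin S_j$, since these have $D_i(y_j)>\sigma_j/2\ge\rho_j$.

If $j<J$, then $\sigma_j\ge t^{1400}$, and the right sides of (14) and (15) exceed $\sigma_j^{2/5}=\sigma_{j+1}$. Thus $S_{j+1}$ contains only uncongested members of $S_j$. By step 1, this implies (13) for $j+1$.

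If $j=J$, every index is covered by (14) or (15). Both right sides exceed one, because $\sigma_J\ge t^{560}$. ■

The cost of the moves depends on the sizes of the sets $S_j$. The next lemma shows that adaptive Gaussian moves cannot make these sets much larger than they would be at $x_0$.

**Lemma 4** *Let $\Omega:=4\big(4(1+\ln m)\big)^{2J}$. For $0\le j\le J$, we have $E|S_j|\le\Omega\,m^\alpha\sigma_j^d$.*

**Proof.** Suppose a random vector $x$ satisfies, for some $c\ge1$,

$$
\operatorname{Prob}(D_i(x)\le\tau)\le c(\tau/R)^d\qquad\text{for all }\tau\ge1.\tag{16}
$$

Let $x'$ be obtained from $x$ by a conditionally centered Gaussian move. Fix $\tau\ge1$ and put $\beta=c(2\tau/R)^d$, so that $\beta\ge1/m$. By Lemma 1(c) and (16),

$$
\operatorname{Prob}(D_i(x')\le\tau)\le E\min\Big\{1,\Big(\frac{2\tau}{D_i(x)}\Big)^d\Big\}\le\int_0^1\min\{1,\beta/s\}\,ds\le\beta(1+\ln m).
$$

Thus $x'$ satisfies (16) with $4(1+\ln m)c$ in place of $c$. By Lemma 1(d), $x_0$ satisfies (16) with $c=4$. The vector $x_j$ is reached after $2j$ moves. Take $\tau=\sigma_j$, sum over $i$, and use $m/R^d=m^\alpha$. ■

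**Theorem 3** *Let $m\ge3$. Let $k\ge90$ in the real case and $k\ge60$ in the complex case, and suppose $\lambda_k(H_i)>0$ for all $i$. Then*

$$
v_{\rm qp}\le C\,\bar\chi_k\,m^\alpha\,e^{C(\ln\ln m)^2}\,v_{\rm sdp}.
$$

*A feasible vector meeting this bound can be found in expected polynomial time.*

**Proof.** Since $\bar\chi_k$ is nondecreasing in $k$, it suffices to treat $k=90$ and $k=60$, respectively. Theorem 2 covers bounded $m$. For large $m$, we normalize as in (4) and run the procedure. Its moves are martingale differences, so $E\|x_{J+1}\|^2$ equals $m^\alpha\operatorname{Tr}Z^*$ plus the sum of their second moments.

Let $j<J$. The projection $I-Q_{j+1}$ has rank at most $k|S_j|/\sigma_j^{d+2}$. By Lemma 4,

$$
E\|g_j\|^2\le k\sigma_j^{-d}E|S_j|\le k\Omega m^\alpha.
$$

If $i$ is congested, then $P_i(I-Q_{j+1})P_i$ has at least $k-p$ eigenvalues greater than $1/2$. By Lemma 1(b), the inequality $k-p\ge2e$, and (12), the conditional probability that $i\in U_j$ is at most

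$$
(t\rho_j/\sigma_j)^{d(k-p)}\le t^{18}\sigma_j^{-d-8/5}.
$$

By (7), the second moment of the move in step 5 is therefore at most

$$
\rho_j^2\,t^{18}\sigma_j^{-d-8/5}E|S_j|\le t^{18}\Omega m^\alpha.
$$

In the last round, the second moment is at most $\rho_J^2E|S_J|\le\sigma_J^4\Omega m^\alpha\le t^{5600}\Omega m^\alpha$.

Since $J=O(\ln\ln m)$ and $\operatorname{Tr}Z^*\ge1$, these estimates give

$$
E\|x_{J+1}\|^2\le m^\alpha e^{C(\ln\ln m)^2}\operatorname{Tr}Z^*.
$$

By Markov's inequality and Lemma 3, with probability at least $1/2$ the output is feasible and its squared norm is at most four times this bound. We repeat the procedure until this happens. Undoing the normalization contributes the factor $\bar\chi_k$. ■

## 5 Discussion

The exponent $\alpha$ balances two costs. A sample of squared norm about $R^2$ leaves about $m/R^d$ constraints violated, and good conditioning allows each of them to be repaired at roughly unit cost. The sum $R^2+m/R^d$ is smallest when $R^2$ has order $m^\alpha$. Example 1 shows that one of these costs must be paid, and Theorem 1 shows that it is NP-hard to recognize when both can be avoided.

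Theorem 3 is an asymptotic statement. Its constants are very large, and we have not optimized them or the thresholds 90 and 60. For practical values of $m$, the single repair step of Theorem 2 has the better guarantee.

We have not determined the exponent for $2\le k<90$ in the real case or for $2\le k<60$ in the complex case. Some threshold is necessary. Example 2 of [11] has ratio $\Omega(m)$ with complex projections of rank one. Viewed over $\mathbb R$, it gives the same lower bound with projections of rank two. So the exponent $\alpha$ requires at least $k=2$ in the complex case and $k=3$ in the real case, and we conjecture that these values suffice. It also remains open whether the factor $m^{o(1)}$ can be removed from Theorem 3, and whether $\bar\chi_k$ can be replaced there by $\chi_k$.
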